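# Effective sample sizes for noise-free multi-task Gaussian process regression of smooth functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many examples of its own a task gains from other tasks, when smooth functions are learned from exact observations. The prior is a Gaussian process whose covariance is the product of an input kernel and a fixed, possibly singular, inter-task correlation matrix. Inputs are independent and uniform on a torus, and the kernel spectrum is isotropic and decays regularly and faster than any power. We prove that, to leading order in its logarithm, the Bayes error on task $\tau$ is that of a single task with $n^*_\tau$ examples. The number $n_\tau^*$ is the *strength* of the task in the matroid of linear dependencies among the tasks. The sizes of the correlations play no role. The result holds for typical data sets in every input dimension $d$. It holds for the average over data sets when $d\ge2$, and can fail for the average when $d=1$. It extends to the squared exponential kernel on a cube. We also show that, on the torus and with a positive share of examples for every task, the approximate learning curve of Ashton and Sollich has the correct exponent.

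## 1 Introduction and motivation

Gaussian processes (GPs) [1] offer a simple way of learning several related functions together: one multiplies an input covariance $C(x,x')$ by an inter-task covariance matrix $D$ [2]. When the tasks are mixtures of a smaller number of latent functions [3], this matrix is singular.

The benefit of learning together is measured by the learning curve, the Bayes error as a function of the number of examples. Building on approximations for one task [4] and bounds for two [5], Ashton and Sollich [6] derived approximate learning curves for any number of tasks. They predicted that, at fixed noise, examples from other tasks are asymptotically useless for smooth functions unless $D$ is singular. We look at this exceptional case for exact observations, such as the outputs of a deterministic simulator. Errors then decay faster than any power, so other tasks can change the rate of learning. *How many examples of its own are they worth to a given task?*

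Existing comparisons of multi-task and single-task prediction concern constant factors for rough kernels [7], or the gain at a given design [8]. For a single task with the squared exponential (SE) kernel, nearly sharp rates are known on an interval [9]. In higher dimensions Karvonen and Oates [10] prove factorial decay for inputs containing a grid, and suggest that it persists for almost any inputs. Standard random sampling inequalities [11] use of order $m\ln m$ points for $m$ frequencies, which is too wasteful for our question.

The closest results come from signal processing. Venkataramani and Bresler [12] give necessary sampling densities for mixed bandlimited signals. Pacholska et al. [13] take $r$ latent signals in an $m$-dimensional function space, with mixing vectors in general position. They show that all signals are determined by $n_\tau$ generic samples of each mixture $\tau$ if $\sum_\tau\min(n_\tau,m)\ge rm$. This is a statement about rank, for all tasks at once. A learning curve requires quantitative bounds on very ill-conditioned random matrices. We obtain these for each task separately and for arbitrary $D$.

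In Sec. 2 we write the posterior variance in variational form and define the strength of a task. Sec. 3 derives matching lower and upper bounds, which combine into the main result, Theorem 1. In Sec. 4 we compare with the prediction of [6], through an inequality valid at finite sample sizes for any noise levels. We then treat the SE kernel and the exceptional case $d=1$, and work out some consequences for pure transfer and for many tasks.

## 2 Bayes error and strength of a task

There are $T$ functions $f_\tau$, with zero mean and covariance $D_{\tau\tau'}C(x,x')$. We take $D$ to have unit diagonal and rank $r$, so that $D_{\tau\tau'}=u_\tau\cdot u_{\tau'}$ for unit vectors $u_\tau\in\mathbb R^r$. Task $\tau$ has $n_\tau$ examples, and $n=\sum_\tau n_\tau$. Example $\ell$ reports $f_{\tau_\ell}(x_\ell)$ with independent Gaussian noise of variance $\sigma^2_{\tau_\ell}\ge0$. Our main interest is in zero noise, but allowing for noise takes little extra work.

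All inputs are independent and uniform on the torus $\mathbb R^d/\mathbb Z^d$, and the kernel is stationary:
$$C(x,x')=\sum_i\lambda_i\phi_i(x)\overline{\phi_i(x')},\qquad \phi_i(x)=e^{2\pi \mathrm i k_i\cdot x},\qquad \lambda_1\ge\lambda_2\ge\dots>0,\quad \sum_i\lambda_i=1. \tag{1}$$
We call it *isotropic* if the $k_i$ list $\mathbb Z^d$ in order of non-decreasing length. With $L_m=\ln(1/\lambda_m)$, we call it *smooth* if $L_m/\ln m\to\infty$, and *regular* if $L_{m'}/L_m\to1$ whenever $m\to\infty$ and $m'/m\to1$. Spectra proportional to $\exp(-c|k|^a)$ with $a>0$ have all three properties. The case $a=2$ is the periodic SE kernel.

Let $V_\tau(x)\le1$ be the posterior variance of $f_\tau(x)$. The Bayes error for a given data set is $\hat\epsilon_\tau=\langle V_\tau(x)\rangle_x$, and the learning curve is $\epsilon_\tau=\langle\hat\epsilon_\tau\rangle$. Brackets without a subscript average over all training and test inputs. For $g=\sum_i g_i\phi_i$ with $g_i\in\mathbb C^r$, put $\|g\|_C^2=\sum_i|g_i|^2/\lambda_i$. The usual feature space expression for the posterior variance is equivalent to
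$$V_\tau(x)=\sup\Big\{|u_\tau\cdot g(x)|^2:\ \|g\|_C^2+\sum_\ell\sigma_{\tau_\ell}^{-2}|u_{\tau_\ell}\cdot g(x_\ell)|^2\le1\Big\}. \tag{2}$$
Here an example with zero noise imposes the constraint $u_{\tau_\ell}\cdot g(x_\ell)=0$.

We now define the quantity that will govern the learning curve. For a set $S$ of tasks, let $\operatorname{rk}S$ be the dimension of the span of its vectors. Given weights $\nu_\tau\ge0$, write $\nu(S)=\sum_{\tau\in S}\nu_\tau$ and set
$$\nu^*_\tau=\max_{S\ni\tau}\ \min_{R\subset S,\ \operatorname{rk}R<\operatorname{rk}S}\ \frac{\nu(S\setminus R)}{\operatorname{rk}S-\operatorname{rk}R}. \tag{3}$$
The inner minimum is the *strength* of $S$ [14]: the least weight that must be deleted per dimension lost. We call $\nu_\tau^*$ the strength of task $\tau$, and write $n^*_\tau$ when the weights are the $n_\tau$. It is continuous and homogeneous of degree one in the weights.

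The level sets of $\nu^*$ form the principal partition of matroid theory [15], and we recall what we need of it. For $\mu>0$ the function $\nu(S)-\mu\operatorname{rk}S$ is supermodular, so it has a largest maximizer $S_\mu$. We claim that
$$S_\mu=\{\tau:\nu^*_\tau\ge\mu\}. \tag{4}$$
Comparing a nonempty $S_\mu$ with its subsets shows that its strength is at least $\mu$. Conversely, if $S$ has strength at least $\mu$, then
$$\nu(S\setminus S_\mu)\ge\mu[\operatorname{rk}S-\operatorname{rk}(S\cap S_\mu)]\ge\mu[\operatorname{rk}(S\cup S_\mu)-\operatorname{rk}S_\mu].$$
So $S\cup S_\mu$ is also a maximizer, and $S\subset S_\mu$. This proves (4). Maximality also shows that $S_\mu$ contains every task whose vector lies in its span.

Finally we need two theorems of Edmonds [16] on a finite family $E$ of vectors, with repetitions allowed.

- *Partition.* $E$ splits into $m$ linearly independent sets, possibly empty, if and only if $|A|\le m\operatorname{rk}A$ for all $A\subset E$.
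- *Packing.* $E$ contains $m$ disjoint bases of its span if and only if $|E\setminus A|\ge m(\operatorname{rk}E-\operatorname{rk}A)$ for all $A\subset E$.

## 3 Learning curve derivation

We ask when the error on task $\tau$ reaches the level $\lambda_m$. Throughout this section $d$, $D$ and a smooth isotropic kernel are fixed, $m\to\infty$, and each ratio $n_{\tau'}/m$ has a finite limit. We abbreviate $L=L_m$.

Noise levels may depend on $m$. We assume that each task either is *quiet*, meaning $\sigma_{\tau'}^2\le\lambda_m$ for all $m$, or has $\sigma_{\tau'}^2>\lambda_m$ for all $m$. Define
$$\nu_{\tau'}=\lim n_{\tau'}/m\ \text{ for quiet tasks},\qquad \nu_{\tau'}=0\ \text{ otherwise}.$$
Fix also $\eta\in(0,1)$. The letters $c$ and $B$ denote positive constants that may depend on these fixed data, but not on $m$, and may change from line to line.

### 3.1 Random determinants

We start with one variable $z$, uniform on the unit circle. For $0<\beta\le1/2$ and $j\ge1$,
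$$\Big|\binom{-\beta/2}{j}\Big|=\frac{\beta}{2j}\prod_{i=1}^{j-1}\Big(1+\frac\beta{2i}\Big)\le\frac\beta2\, j^{-2/3},$$
because $(1+\frac1{4i})^3\le1+\frac1i$. For $|\zeta|\le1$, Parseval's identity applied to $(1-\bar\zeta z)^{-\beta/2}$ then gives $\langle|z-\zeta|^{-\beta}\rangle\le1+\beta^2$. Hence, for every complex $\zeta$,
$$\langle|z-\zeta|^{-\beta}\rangle\le e^{\beta^2}\max(1,|\zeta|)^{-\beta}.$$

Let $P$ be a polynomial of degree at most $q$, with leading coefficient $\gamma$ and roots $\zeta_j$. Its Mahler measure [17] is $\mathcal M=|\gamma|\prod_j\max(1,|\zeta_j|)$. This is at least $|\gamma|$, and at least $2^{-q}$ times the modulus of any coefficient. Jensen's formula and Hölder's inequality over the linear factors give
$$\langle\ln|P|\rangle=\ln\mathcal M,\qquad\langle|P|^{-\beta/q}\rangle\le e^{\beta^2}\mathcal M^{-\beta/q}. \tag{5}$$

Now consider the feature matrix, with rows $\ell$, columns $(a,i)$ and entries $U_{\ell a}\phi_i(x_\ell)$, where $U_{\ell a}$ is component $a$ of $u_{\tau_\ell}$. Let $\Delta$ be an $N\times N$ minor, and let $J_i$ be the set of components that it uses at frequency $k_i$. As in [13], we expand it by frequency:
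$$\Delta=\sum_{(I_i)}\pm\prod_i\Big(\det U_{I_i,J_i}\prod_{\ell\in I_i}\phi_i(x_\ell)\Big). \tag{6}$$
The sum runs over partitions of the rows into sets $I_i$ with $|I_i|=|J_i|$. Different partitions give different monomials in the $Nd$ circle variables formed from the input coordinates.

The useful feature of (6) is that *every* monomial is the leading one for some ordering of the variables. Given a partition, list the examples in lexicographically decreasing order of their assigned frequencies. Any other partition rearranges this list of frequencies, and so has a lexicographically smaller exponent.

Suppose the frequencies lie in a cube of integer side $q$. After multiplication by a monomial, $\Delta$ is a polynomial of degree at most $q$ in each variable. Apply (5) to one variable after another, keeping the leading coefficient each time. For *any* nonzero coefficient $\gamma$ in (6) we obtain
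$$\langle\ln|\Delta|\rangle\ge\ln|\gamma|,\qquad\langle|\Delta|^{-\beta/q}\rangle\le e^{Nd\beta^2}|\gamma|^{-\beta/q}. \tag{7}$$
In particular, suppose the vectors $u_{\tau_\ell}$ of the rows split into $m$ independent sets $I_1,\dots,I_m$. We can choose the $J_i$ so that all $\det U_{I_i,J_i}$ are nonzero. These determinants take finitely many values, so (7) then holds with $|\gamma|\ge e^{-Bm}$.

We also need a Remez-type inequality. For every $s_0>0$ there is $c_0=c_0(d,s_0)>0$ such that every trigonometric polynomial $Q$ with frequencies in a cube of side $q\ge1$ satisfies
$$\Pr_x\big(|Q(x)|<e^{-sq}\|Q\|_\infty\big)\le e^{-c_0s}\qquad(s\ge s_0). \tag{8}$$
To see this, normalize $\|Q\|_\infty=1$ and regard $Q$ as a polynomial in $z_1,\dots,z_d$. Some coefficient has modulus at least $(q+1)^{-d}\ge2^{-qd}$. Following this coefficient through $d$ applications of (5) gives $\langle|Q|^{-1/(2q)}\rangle\le(2e^{1/4})^d\le3^d$. The probability in (8) is therefore at most $3^de^{-s/2}$, which suffices for large $s$.

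It remains to bound the probability away from one at $s=s_0$. Put $\varrho=e^{-s_0/(2d)}$. The maximum principle for the reversed polynomial gives a point $z$ with all $|z_a|=\varrho$ and $|Q(z)|\ge\varrho^{qd}$. By subharmonicity in each variable, the nonnegative function $-\ln|Q|$ on the torus has mean at most $qs_0/2$ under the product Poisson measure at $z$. That measure therefore gives weight at least $1/2$ to $\{|Q|\ge e^{-s_0q}\}$. Its density is at most $[(1+\varrho)/(1-\varrho)]^d$, and (8) follows.

### 3.2 Too few examples

Suppose $\nu_\tau^*<1$. Choose $\nu^*_\tau<\mu<\mu'<1$ and let $S=S_\mu$, so that $\tau\notin S$ by (4). Let $u'_{\tau'}$ be the projection of $u_{\tau'}$ orthogonally to the span of $S$. It is nonzero for every task outside $S$.

For any set $R$ of tasks outside $S$, the maximizing property of $S$ gives
$$\nu(R)\le\mu\,[\operatorname{rk}(S\cup R)-\operatorname{rk}S],$$
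and the bracket is the rank of the projected vectors of $R$. Let $E$ consist of the examples of quiet tasks outside $S$. For large $m$, the partition theorem splits their projected vectors into $\lfloor\mu'm\rfloor$ independent sets. Append $j=m-\lfloor\mu'm\rfloor$ fresh examples of task $\tau$, each in a set of its own.

Consider the Gram determinant of the vectors $u'_{\tau_\ell}\otimes\phi(x_\ell)$ for this enlarged family, where $\phi=(\phi_1,\dots,\phi_m)$. By the Cauchy–Binet formula and (7), applied to the projected vectors, its logarithm has mean at least $-Bm$.

This determinant is also the product of the squared distances of each vector from the span of its predecessors, and each squared distance is at most $m$. Let $W(x)\le m$ be the squared distance of $u'_\tau\otimes\phi(x)$ from the span of the vectors of $E$. Each of the last $j$ factors is at most $W$ at the corresponding fresh input. Hence $n\ln m+j\langle\ln W\rangle\ge-Bm$, and since $j\ge cm$,
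$$\langle\ln W\rangle\ge-B\ln m .$$

By definition of $W$, there is a function $g=\sum_{i\le m}g_i\phi_i$ with $\sum|g_i|^2=1$ and all $g_i$ orthogonal to the span of $S$, such that $u_{\tau_\ell}\cdot g(x_\ell)=0$ on $E$ and $|u_\tau\cdot g(x)|^2=W(x)$. In the constraint of (2) it has $\|g\|_C^2\le1/\lambda_m$. Examples of quiet tasks contribute zero, and every other example contributes at most $m/\lambda_m$. Therefore
$$V_\tau(x)\ge\frac{\lambda_mW(x)}{1+nm},\qquad\langle\ln V_\tau(x)\rangle\ge\ln\lambda_m-B\ln m. \tag{9}$$

Jensen's inequality now gives $\epsilon_\tau\ge m^{-B}\lambda_m$. It also shows that the nonnegative variable $\ln(m/\langle W\rangle_x)$ has mean $O(\ln m)=o(L)$. By Markov's inequality, $\hat\epsilon_\tau\ge\lambda_m^{1+\eta}$ with probability tending to one.

### 3.3 Enough examples

We first prove a sampling inequality that does not involve the kernel.

*Fix $s_0>0$ and weights $\tilde\nu$ with $\tilde\nu_\tau^*>1$. Take any $M$ frequencies in a cube of side $q/2$, with $q$ an integer and $M$ larger than a constant. Let each task $\tau'$ have at least $\tilde\nu_{\tau'}M$ independent uniform inputs. Then for every $s\ge s_0$, with probability at least $1-e^{-csM}$, all $\mathbb C^r$-valued trigonometric polynomials $p$ with these frequencies obey*
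$$\|u_\tau\cdot p\|_\infty^2\le e^{3sq}\sum_{\ell:\ \tilde\nu_{\tau_\ell}>0}|u_{\tau_\ell}\cdot p(x_\ell)|^2. \tag{10}$$
*The constants depend only on $d$, $D$, $\tilde\nu$ and $s_0$.*

The idea is that if (10) failed, a few spare examples would make a determinant grow too much. Determinant growth is used in a similar way in information gain arguments [18].

Take a set $S$ attaining the maximum in (3), and delete its tasks of weight zero. This cannot lower its rank $r'$, since its strength is positive. So $u_\tau$ remains in its span, and we work within that span. By the packing theorem, $\lceil\tilde\nu_{\tau'}M/\tilde\nu^*_\tau\rceil$ examples from each $\tau'\in S$ together contain $M$ disjoint bases. Because $\tilde\nu_\tau^*>1$, each task in $S$ has $j=\lceil c_1M\rceil$ further examples to spare, for some $c_1>0$.

Let $\phi(x)$ now be the vector of the $M$ exponentials, and let $\psi_\ell=u_{\tau_\ell}\otimes\phi(x_\ell)$. Put $G_0=\sum\psi_\ell\psi_\ell^\dagger$, summed over the $r'M$ examples in the bases. Then $\det G_0=|\Delta|^2$, where $\Delta$ obeys (7) with $|\gamma|\ge e^{-BM}$. In particular $G_0$ is almost surely invertible.

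Fix $\tau'\in S$ and add its spare examples one at a time, obtaining $G_1,\dots,G_j$. With $\psi(x)=u_{\tau'}\otimes\phi(x)$, define
$$Q_i(x)=\psi(x)^\dagger G_i^{-1}\psi(x).$$
These are nonnegative trigonometric polynomials with frequencies in a cube of side $q$, and they decrease with $i$. Adding an example at $x$ multiplies $\det G_i$ by $1+Q_i(x)$.

Call a step a *miss* if $\|Q_i\|_\infty>e^{2sq}$ but the new input has $Q_i(x)<e^{sq}$. Given the past, a miss has probability at most $e^{-c_0s}$ by (8). Choose $\theta\in(0,1/4)$ so small that $\binom j{\lfloor\theta j\rfloor}\le e^{c_0s_0j/4}$ for all $j$. A union bound gives
$$\Pr(\text{all but at most }\theta j\text{ steps are misses})\le e^{-c_0sj/2}.$$
Next put $t=\theta c_1s/4$ and $\beta=\min\{1/2,\ \theta c_1s_0/(8r'd)\}$. By (7) and Markov's inequality,
$$\Pr\big(|\Delta|<|\gamma|e^{-tqM}\big)\le e^{r'dM\beta^2-\beta tM}\le e^{-\beta tM/2}.$$

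Outside these two events, $\|Q_j\|_\infty>e^{2sq}$ would force more than $\theta j$ steps to multiply the determinant by at least $e^{sq}$ each. We would then have
$$\det G_j\ge e^{4tqM}|\Delta|^2\ge e^{2tqM-BM}.$$
But $\operatorname{tr}G_j\le BM^2$, so $\det G_j\le(BM)^{r'M}$. Since $q\ge M^{1/d}$, these bounds are incompatible for large $M$.

So $\|Q_j\|_\infty\le e^{2sq}$, and the Cauchy–Schwarz inequality gives
$$\|u_{\tau'}\cdot p\|_\infty^2\le e^{2sq}\sum_{\ell:\ \tau_\ell\in S}|u_{\tau_\ell}\cdot p(x_\ell)|^2.$$
Take a union bound over $\tau'\in S$. As $u_\tau$ is a fixed linear combination of these $u_{\tau'}$, we obtain (10).

**Localization.** The factor $e^{3sq}$ in (10) is too large for kernels that are smooth but not analytic. For these we apply (10) in small boxes.

Suppose $\nu_\tau^*>1$, and choose $\delta>0$ such that $\tilde\nu=\nu/(1+\delta)^{d+1}$ still has $\tilde\nu^*_\tau>1$. Let $\kappa=|k_m|$, so that $m\sim v_d\kappa^d$ with $v_d$ the volume of the unit ball. We claim that all $p$ with frequencies $k_1,\dots,k_m$ obey
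$$\|u_\tau\cdot p\|_\infty^2\le m^Be^{\eta L}\Big(\sum_{\ell\text{ quiet}}|u_{\tau_\ell}\cdot p(x_\ell)|^2+\lambda_m\|p\|_\infty^2\Big), \tag{11}$$
except on an event of probability at most
$$Bm\exp\big[-cL\min(L,\kappa)^{d-1}\big]. \tag{12}$$

Put $b=\lfloor\delta\kappa/(2\sqrt d\,\lceil L\rceil)\rfloor$. If $b=0$ then $\kappa\le BL$. The claim then follows from (10) with $M=m$, $q=\lceil4\kappa\rceil$ and $s=\eta L/(3q)$, which is bounded away from zero.

If $b\ge1$, then $\kappa/b$ is of order $L$. Introduce the window
$$w(y)=\prod_{a=1}^d\left[\frac{\sin((4b+1)\pi y_a)}{(4b+1)\sin\pi y_a}\right]^{\lceil L\rceil}.$$
Its frequencies have length at most $\delta\kappa$, and $|w|\le w(0)=1$. Outside the box $\mathcal B=[-\frac1{2b},\frac1{2b})^d$ we have $|w|\le4^{-L}\le\lambda_m$. The periodization
$$\tilde p(y)=\sum_{z\in\{0,\dots,b-1\}^d}(wp)(y+z/b)$$
therefore differs from $wp$ on $\mathcal B$ by at most $b^d\lambda_m\|p\|_\infty$, where $b^d=O(m)$.

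Rescale $\mathcal B$ to the unit torus. Then $\tilde p$ has frequencies in the ball of radius $(1+\delta)\kappa/b$. This ball contains $M\sim(1+\delta)^dm/b^d$ lattice points, a number of order $L^d$.

A task with $\nu_{\tau'}>0$ has a binomial number of inputs in $\mathcal B$, with mean asymptotic to $(1+\delta)\tilde\nu_{\tau'}M$. By Chernoff's bound it has at least $\tilde\nu_{\tau'}M$, except with probability $e^{-cM}$. Given which inputs fall in $\mathcal B$, these are independent and uniform there.

We may thus apply (10) to $\tilde p$, with $q=\lceil4(1+\delta)\kappa/b\rceil$ and $s=\eta L/(3q)$, again bounded away from zero. This bounds $|u_\tau\cdot p(0)|^2$ by the right-hand side of (11), except with probability $Be^{-cL^d}$.

By translation the same holds at each of the $O(m)$ points of a regular grid with $\lceil2\kappa+1\rceil$ points per axis. The discrete Parseval identity and Cauchy–Schwarz give $\|u_\tau\cdot p\|_\infty^2\le\sum_{\rm grid}|u_\tau\cdot p|^2$. A union bound completes the proof of (11) and (12).

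**From polynomials to the Bayes error.** Let $g$ satisfy the constraint in (2), and let $p=\sum_{i\le m}g_i\phi_i$. By Cauchy–Schwarz, $\|p\|_\infty\le1$ and
$$\|g-p\|_\infty^2\le\sum_{i>m}\lambda_i\le\lambda_m^{1-\eta}\sum_i\lambda_i^\eta\le B\lambda_m^{1-\eta},$$
where the last step uses smoothness. The constraint also gives $\sum_{\ell\text{ quiet}}|u_{\tau_\ell}\cdot g(x_\ell)|^2\le\lambda_m$. Inserting these bounds into (11) yields, for large $m$,
$$\sup_xV_\tau(x)\le m^B\lambda_m^{1-2\eta}\le\lambda_m^{1-3\eta}.$$
The failure probability (12) tends to zero because $L/\ln m\to\infty$. For $d\ge2$ it is $o(\lambda_m)$, so the exceptional data sets are also negligible in the average.

### 3.4 The learning curve

Since $\eta$ was arbitrary, we have proved our main result.

**Theorem 1.** *Fix $d$, $D$ and a smooth isotropic kernel on the torus, with independent uniform inputs. Let $m\to\infty$, with sample sizes, noise levels and weights $\nu$ as at the start of Sec. 3. For every $\eta\in(0,1)$:*

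*(a) If $\nu^*_\tau>1$, then $\sup_xV_\tau(x)\le\lambda_m^{1-\eta}$ with probability tending to one. If in addition $d\ge2$, then $\epsilon_\tau\le\lambda_m^{1-\eta}$ for large $m$.*

*(b) If $\nu^*_\tau<1$, then $\hat\epsilon_\tau\ge\lambda_m^{1+\eta}$ with probability tending to one, and $\epsilon_\tau\ge\exp\langle\ln V_\tau\rangle\ge m^{-B}\lambda_m$ for large $m$.*

Suppose now that there is no noise, that the kernel is also regular, and that $n_{\tau'}/n\to\pi_{\tau'}$ for all tasks, with $\pi^*_\tau>0$. Apply the theorem with $m=\lceil(1\pm\delta)n_\tau^*\rceil$ and let $\delta\to0$. This gives
$$\boxed{\ \frac{\ln\hat\epsilon_\tau}{\ln\lambda_{\lceil n^*_\tau\rceil}}\to1\ \text{ in probability},\qquad\frac{\ln\epsilon_\tau}{\ln\lambda_{\lceil n^*_\tau\rceil}}\to1\ \text{ if }d\ge2.\ } \tag{13}$$
A single task has $n^*=n$. So, on this logarithmic scale, the whole data set is worth $n_\tau^*$ examples of task $\tau$. For the periodic SE kernel with lengthscale $l$, for instance,
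$$\ln\hat\epsilon_\tau\sim-2\pi^2l^2(n^*_\tau/v_d)^{2/d}.$$

## 4 Results and discussion

### 4.1 Accuracy of the self-consistency equations

In a form that allows singular $D$, the prediction $\bar\epsilon_\tau$ of [6] is defined by
$$\bar\epsilon_\tau=\sum_i\big[\lambda_iD(\mathbf I+\lambda_iHD)^{-1}\big]_{\tau\tau},\qquad H=\operatorname{diag}(h_\tau),\qquad h_\tau=\frac{n_\tau}{\sigma_\tau^2+\bar\epsilon_\tau}. \tag{14}$$
Its derivation neglects fluctuations, which can be very large without noise. We can nevertheless bound its accuracy. Here we allow any kernel of the form (1), without isotropy or smoothness, and any noise levels. We assume that all entries of $\mathbf n=(n_1,\dots,n_T)$ are positive.

The link is an averaged determinant, as in single-task work on determinantal designs [19]. Define
$$Z(h)=\exp\Big(\sum_\tau\sigma_\tau^2h_\tau\Big)\prod_i\det(\mathbf I+\lambda_iHD).$$
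This is an entire function whose Taylor coefficients are all positive. Hence $\ln Z(h)-\sum_\tau n_\tau\ln h_\tau$ is strictly convex and coercive in the variables $\ln h_\tau$. Its stationarity conditions are exactly (14), which therefore has a unique positive solution. From now on $h$ denotes this minimizer.

Let $K$ be the covariance matrix of the $n$ outputs. Then $K=AA^\dagger$, where $A$ is the feature matrix with columns scaled by $\sqrt{\lambda_i}$ and with one noise column added per example. By Cauchy–Binet, $\det K$ is the sum of the squared moduli of the maximal minors of $A$. Each is a constant multiple of a minor (6) on a subset of the examples. Averaging, and summing over the $J_i$, gives
$$\langle\det K\rangle=\sum_{I_0,I_1,\dots}\ \prod_{\ell\in I_0}\sigma^2_{\tau_\ell}\prod_{i\ge1}\lambda_i^{|I_i|}\det(D_{\tau_\ell\tau_{\ell'}})_{\ell,\ell'\in I_i}=\partial^{\mathbf n}Z(0).$$
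The sum is over all distributions of the examples among the sets $I_0,I_1,\dots$, and the last equality is Leibniz's rule.

Each minor $\Delta$ has at most $n!$ monomials. Using its largest coefficient in (7) gives $\langle\ln|\Delta|^2\rangle\ge\ln\langle|\Delta|^2\rangle-\ln n!$. Put $F(\mathbf n)=\langle\ln\det K\rangle$. Concavity of the logarithm, with weights $\langle|\Delta|^2\rangle/\langle\det K\rangle$ for the lower bound, now yields
$$\ln\partial^{\mathbf n}Z(0)-\ln n!\ \le\ F(\mathbf n)\ \le\ \ln\partial^{\mathbf n}Z(0). \tag{15}$$

Next we use an inequality of Gurvits [20, Cor. 3.6]. Let $Z$ be entire with nonnegative coefficients, and suppose that it and all its partial derivatives are zero or log-concave on the positive orthant. Then
$$\partial^{\mathbf n}Z(0)\ge e^{-n}\inf_{h'>0}Z(h')\prod_\tau(n_\tau/h'_\tau)^{n_\tau}.$$
The hypothesis holds for homogeneous polynomials with nonnegative coefficients that do not vanish when all variables have positive real part [20, Example 1.2]. It survives setting one variable to one, and taking locally uniform limits. Our $Z$ is such a limit, at $h_0=1$, of finite products of the polynomials $\det(h_0\mathbf I+\lambda_i\sum_\tau h_\tau u_\tau u_\tau^{\rm T})$ and $(h_0+\sum_\tau\sigma_\tau^2h_\tau/k)^k$. With $\Phi=\ln Z(h)+\sum_\tau n_\tau\ln(n_\tau/h_\tau)$ we therefore have
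$$F(\mathbf n)\ge\Phi-n-\ln n!\ge\Phi-n\ln(en).$$

Now change $n_\tau$ by $\pm j$, where $1\le j<n_\tau$, and write the result as $\mathbf n\pm j\mathbf e_\tau$. Each term of the Taylor series of $Z(h)$ is at most $Z(h)$, and $N!\le n_{\tau'}^N$ for $N<2n_{\tau'}$. The upper bound in (15) then gives
$$F(\mathbf n\pm j\mathbf e_\tau)\le\Phi\pm j\ln(\sigma_\tau^2+\bar\epsilon_\tau).$$
Finally, let $\mathcal V_\tau(\mathbf n)=\exp\langle\ln(\sigma_\tau^2+V_\tau(x))\rangle$ be the typical predictive variance. Its logarithm is $F(\mathbf n+\mathbf e_\tau)-F(\mathbf n)$, and it does not increase when examples are added. Subtracting the last two displayed bounds gives our second result.

**Theorem 2.** *For every kernel (1) with independent uniform inputs, every correlation matrix $D$, all noise levels, all positive sample sizes and $1\le j<n_\tau$,*
$$(en)^{-n/j}\,\mathcal V_\tau(\mathbf n+j\mathbf e_\tau)\ \le\ \sigma_\tau^2+\bar\epsilon_\tau(\mathbf n)\ \le\ (en)^{n/j}\,\mathcal V_\tau(\mathbf n-j\mathbf e_\tau).$$

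For $j=\lfloor\delta n\rfloor$ the prefactors are powers of $n$. They make the bound uninformative at fixed positive noise, but they are negligible for smooth functions without noise. In the setting of (13), Theorem 1 and $V_\tau\le1$ give $\ln\mathcal V_\tau\sim\ln\lambda_{\lceil n^*_\tau\rceil}$. If all $\pi_{\tau'}>0$, letting $\delta\to0$ shows that $\ln\bar\epsilon_\tau\sim\ln\lambda_{\lceil n^*_\tau\rceil}$ as well. So (14) has the exponent of the typical error in every dimension, and that of the average error for $d\ge2$.

### 4.2 The squared exponential kernel on a cube

The argument also covers $C(x,x')=\exp(-|x-x'|^2/2l^2)$, with exact observations at uniform inputs in $[0,1]^d$. Removing the factors $e^{-|x|^2/2l^2}$ and $e^{-|x'|^2/2l^2}$ from the kernel changes $V_\tau$ by a bounded factor. What remains has features $x^\alpha$ with weights $\lambda_\alpha=1/(l^{2|\alpha|}\alpha!)$, and (2) holds with these features.

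Keep the $m\sim\kappa^d/d!$ monomials of degree at most $\kappa$, and put $L=\kappa\ln\kappa$ and $q=2\kappa$. Since $d^{-|\alpha|}|\alpha|!\le\alpha!\le|\alpha|!$, both the smallest retained weight and the sum of the discarded weights are $e^{-L+O(\kappa)}$.

For $z$ uniform on $[0,1]$ we have $\langle|z-\zeta|^{-1/2}\rangle\le4\max(1,|\zeta|)^{-1/2}$. So the negative moment bounds in (5) and (7) hold at $\beta=1/2$, with $e^{\beta^2}$ replaced by $4$. This affects the two halves of the proof as follows.

- *Lower bound.* Jensen's inequality gives $\langle\ln|\Delta|\rangle\ge\ln|\gamma|-BN\kappa$. Sec. 3.2 then yields $\langle\ln W\rangle\ge-B\kappa$, and this loss is still $o(L)$.
- *Upper bound.* The first part of the proof of (8) gives the bound $8^de^{-s/2}$. In the proof of (10), the probability of a small $\Delta$ becomes at most $4^{r'dM}e^{-tM/2}$. So (8) and (10) hold once $s_0$ is large enough. We apply (10) without localization, with $s=\eta L/(3q)\to\infty$. It fails with probability at most $e^{-cm\ln\kappa}$, which is $o(e^{-L})$ for $d\ge2$.

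The remaining steps are unchanged. If $n_{\tau'}/n\to\pi_{\tau'}$ and $\pi_\tau^*>0$, we obtain
$$\ln\hat\epsilon_\tau\sim-\frac1d\,(d!\,n^*_\tau)^{1/d}\ln n \tag{16}$$
in probability. The same holds for $\ln\sup_xV_\tau(x)$, and for $\ln\epsilon_\tau$ if $d\ge2$. For $T=1$ this confirms, for uniform random inputs, the factorial decay suggested in [10].

### 4.3 One input dimension

The restriction to $d\ge2$ for averages in (13) cannot be dropped. Take one task on the circle, with spectrum proportional to $e^{-4|k|}$ and $n$ even. The function $g(y)=\prod_\ell2\sin\pi(y-x_\ell)$ vanishes on the data, and its coefficient at frequency $n/2-j$ has modulus at most $\binom nj$. Hence
$$\|g\|_C^2\le2\lambda_n^{-1}\sum_j\binom nj^2e^{-4j}\le2\lambda_n^{-1}(1+e^{-2})^{2n}.$$
Since $\langle g(x)^2\rangle=2^n$, (2) gives $\epsilon\ge\frac12(3/2)^n\lambda_n$, while $\ln\lambda_n\sim-2n$. The average is thus dominated by rare data sets, and has a different exponent from the typical error.

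### 4.4 Many tasks and pure transfer

We end by evaluating (3) in some examples. A linearly independent set of tasks has strength equal to its smallest weight. For nonsingular $D$ we therefore have $n^*_\tau=n_\tau$: however strong the correlations, other tasks leave the exponent unchanged.

Next let $T>r$, with any $r$ of the $u_\tau$ independent, and order the tasks so that $n_1\ge\dots\ge n_T$. Every set of tasks is independent or spanning, and among spanning sets the full set is strongest. Hence
$$n_\tau^*=\max(n_\tau,n_{\rm c}),\qquad n_{\rm c}=\min_{0\le j<r}\frac{n_{j+1}+\dots+n_T}{r-j}.$$
The condition $n_{\rm c}\ge m$ is the recovery condition of [13]. Every task is raised to the common level $n_{\rm c}$, even one with no examples, and tasks above that level gain nothing in the exponent. With three tasks and two latent functions, counts in the proportion $(4,1,1)$ become $(4,2,2)$.

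For general $D$ there is a sum rule. Suppose all $n_\tau>0$. As $\mu$ decreases through a value of $n^*$, the set $S_\mu$ acquires the tasks of that strength. By continuity the old and new sets are both maximizers at that value. So the new tasks have $\mu$ examples per dimension gained, and adding over all values gives
$$\sum_\tau n_\tau/n^*_\tau=r. \tag{17}$$

For comparison, at equal fixed noise levels the asymptotic formula of [6] for smooth functions predicts an effective number of examples
$$n_\tau^\circ=\Big[u_\tau^{\rm T}\Big(\sum_{\tau'}n_{\tau'}u_{\tau'}u_{\tau'}^{\rm T}\Big)^{-1}u_\tau\Big]^{-1}.$$
This also obeys (17), but it can share out the benefit very differently.

To see this, take orthonormal vectors $e_0,\dots,e_P$. Let the target task have $u_0=e_0$ and no examples. Let there be $P$ pairs of source tasks with vectors $(e_0\pm e_a)/\sqrt2$, each task having $\bar n$ examples. Any $t$ of the sources have rank at least $\min(t,t/2+1)\ge t(P+1)/(2P)$, with equality for $t=2P$. By (4),
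$$n^*_0=\frac{2P}{P+1}\,\bar n<2\bar n,\qquad\text{whereas}\qquad n_0^\circ=P\bar n .$$
With noise, the predicted worth of the sources grows in proportion to their number. Without noise, no fixed number of them is worth $2\bar n$ examples of the target.

This saturation comes from the independence of the inputs. If the two tasks in each pair shared their inputs, adding their outputs would reveal $f_0$ at $P\bar n$ points. So Theorem 1(b) fails for special designs, and could not have been obtained by counting dimensions alone.

## 5 Conclusion

For exact observations of smooth functions at independent uniform inputs, and for the kernels considered here, we have found the leading exponent of the Bayes error on each task. It is the single-task exponent, with the number of examples replaced by the strength (3). The correlation matrix enters only through its linear dependencies. This describes typical data sets in all dimensions, and the average learning curve for $d\ge2$. On the torus, the self-consistency equations of [6] reproduce the exponent whenever every task has a positive share of the examples.

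Our asymptotic results do not determine prefactors, and they keep $D$ fixed and known. Theorem 2 is uniform in $D$, so it could be used to study the crossover for nearly singular correlation matrices. It remains open to find the average exponent in one dimension, where rare data sets matter. The last example raises a further question: how far can the effective sample size of a chosen task be increased by coordinating the inputs of the others?

## References

[1] C. E. Rasmussen and C. K. I. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

[2] E. V. Bonilla, K. M. A. Chai and C. K. I. Williams. Multi-task Gaussian process prediction. *NIPS 20*, 2008.

[3] Y. W. Teh, M. Seeger and M. I. Jordan. Semiparametric latent factor models. *AISTATS*, 2005.

[4] P. Sollich and A. Halees. Learning curves for Gaussian process regression: approximations and bounds. *Neural Computation* 14:1393–1428, 2002.

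[5] K. M. A. Chai. Generalization errors and learning curves for regression with multi-task Gaussian processes. *NIPS 22*, 2009.

[6] S. R. F. Ashton and P. Sollich. Learning curves for multi-task Gaussian process regression. *NIPS 25*, 2012. arXiv:1211.0439.

[7] H. Zhang and W. Cai. When doesn't cokriging outperform kriging? *Statistical Science* 30:176–180, 2015.

[8] Z. Chen, J. Fan and K. Wang. When is multivariate kriging worthwhile? Design geometry, parameter sharing and response coupling under heterotopic sampling. arXiv:2607.06832, 2026.

[9] T. Karvonen and Y. Suzuki. Approximation in Hilbert spaces of the Gaussian and related analytic kernels. arXiv:2209.12473.

[10] T. Karvonen and C. J. Oates. Why not to use the Gaussian kernel. arXiv:2608.26974, 2026.

[11] K. Gröchenig, B. M. Pötscher and H. Rauhut. Learning trigonometric polynomials from random samples and exponential inequalities for eigenvalues of random matrices. arXiv:math/0701781, 2007.

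[12] R. Venkataramani and Y. Bresler. Multiple-input multiple-output sampling: necessary density conditions. *IEEE Trans. Inform. Theory* 50:1754–1768, 2004.

[13] M. Pacholska, K. Adam, A. Scholefield and M. Vetterli. Matrix recovery from bilinear and quadratic measurements. arXiv:2001.04933, 2020.

[14] W. H. Cunningham. Optimal attack and reinforcement of a network. *J. ACM* 32:549–561, 1985.

[15] S. Fujishige. Theory of principal partitions revisited. In *Research Trends in Combinatorial Optimization*. Springer, 2009.

[16] J. Edmonds. Minimum partition of a matroid into independent subsets; and Lehman's switching game and a theorem of Tutte and Nash-Williams. *J. Res. Nat. Bur. Standards* 69B:67–72 and 73–77, 1965.

[17] K. Mahler. On some inequalities for polynomials in several variables. *J. London Math. Soc.* 37:341–344, 1962.

[18] N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.

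[19] M. Dereziński, F. Liang and M. W. Mahoney. Exact expressions for double descent and implicit regularization via surrogate random design. *NeurIPS 33*, 2020.

[20] L. Gurvits. On multivariate Newton-like inequalities. arXiv:0812.3687.
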